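# INVISIBLE MULTIPLIERS IN PONTRYAGIN'S PRINCIPLE FOR PARABOLIC BOUNDARY CONTROL WITH POINTWISE EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a time $T$ and finitely many interior points of a bounded Lipschitz domain in $\mathbb R^n$, $n\ge2$. We construct a uniformly parabolic operator in divergence form, with bounded measurable time-dependent coefficients, such that every state starting from zero takes the same value at all these points at time $T$, whatever the boundary control. For suitable points and small $T$, the coefficients can be taken uniformly close to those of the heat operator. This yields semilinear problems with two or more pointwise equality constraints in which every Pontryagin multiplier has an identically zero Hamiltonian. Such degeneracy is impossible if $n=1$ or if the constraints are imposed at distinct times.

**Key words.** Pontryagin principle, boundary control, state constraints, degenerate multipliers, fundamental solutions, unique continuation

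**AMS subject classifications.** 49K20, 35K10, 35B60

## 1. Introduction

Casas [4] proved a Pontryagin principle for boundary control of semilinear parabolic equations with bounded measurable coefficients. One of his examples prescribes the state at finitely many points. The adjoint equation then has a combination $\sum\lambda_j\delta_{(x_j,t_j)}$ of Dirac masses as datum, and the principle asserts that $\lambda$ and the cost multiplier $\bar\alpha$ do not both vanish.

The Hamiltonian, however, involves only $\bar\alpha$ and the lateral trace of the adjoint state. For the minimum condition to carry information, one of these two must be nonzero. With smooth coefficients this follows from unique continuation; see Saut and Scheurer [16], and Koch and Tataru [7] for weaker regularity. We ask whether it remains true under the hypotheses of [4].

The answer is negative in every dimension $n\ge2$, even for two constraints. The reason is a property of fundamental solutions. After an arbitrarily small measurable perturbation of the heat operator inside a ball, any finite number of suitably placed point sources can each produce exactly the same temperature outside the ball during a short initial time interval. We use this to determine which vectors $\lambda$, for constraints at the final time, can leave no trace on the boundary.

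Extensions of the principle to unbounded controls and mixed constraints are due to Raymond and Zidani [15] and to Casas, Raymond, and Zidani [5]. Liu, Lü, and Zhang [10] study nontriviality for targets of infinite codimension. Our constraints have finite codimension, so the obstruction here is a different one.

The closest earlier constructions are the counterexamples to unique continuation of Pliś [14], Miller [12], Mandache [11], and Filonov [6]; see the account by Krymskii, Logunov, and Pagano [8]. We borrow two ideas from them. One is to alternate between two families of waves of increasing frequency. The other is to absorb cutoff errors into the coefficients. A related recent result is nonuniqueness in the elliptic Calderón problem for measurable conductivities in dimension three [13], which we do not use.

Those counterexamples to unique continuation are free to choose oscillating data. Here the data are Dirac masses. They generate Gaussian tails that keep one sign on large regions and vary on a length scale tending to zero with time. The main new step replaces the tail of a difference of two heat kernels by an oscillating wave. It uses a perturbation that speeds up the decay of the former and has no effect on radial functions. We know of no earlier example of distinct point sources with identical exterior temperatures for a uniformly parabolic operator. Our coefficients depend on time and are only measurable. We do not settle the question for continuous or for time-independent coefficients.

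Section 2 describes the control problem. The examples are stated in section 3 and their limits in section 4. In section 5 we build an approximate solution with compact support, and in section 6 we make it exact. Section 7 contains the proofs of the theorems.

## 2. The control problem and its multipliers

Let $\Omega\subset\mathbb R^n$ be bounded, open, connected, and Lipschitz. Put $\Omega_T=\Omega\times(0,T)$ and $\Sigma_T=\partial\Omega\times(0,T)$. Let $A$ be a uniformly elliptic operator in divergence form whose coefficients, including those of lower order, belong to $L^\infty(\Omega_T)$. The state $y_u$ solves

$$y_t+Ay+f_0(x,t,y)=0\ \text{ in }\Omega_T,\qquad \partial_{\nu_A}y=f(x,t,y,u)\ \text{ on }\Sigma_T,\qquad y(0)=y_0 .$$

Given distinct points $(x_j,t_j)\in\Omega\times(0,T]$ and numbers $y_j$, $1\le j\le N$, consider

$$\text{(P)}\qquad\min\Big\{\int_{\Omega_T}L(x,t,y_u)+\int_{\Sigma_T}l(x,t,y_u,u)\ :\ u(x,t)\in\mathcal K,\ \ y_u(x_j,t_j)=y_j\ \ \forall j\Big\}.$$

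The data satisfy the hypotheses of [4, section 2].

Let $\bar u$ solve (P), with state $\bar y$. For $g\in L^\infty(\Sigma_T)$, let $z_g\in C(\bar\Omega_T)\cap L^2(0,T;H^1(\Omega))$ solve

$$z_t+Az+\partial_yf_0\,z=0,\qquad \partial_{\nu_A}z=\partial_yf\,z+g,\qquad z(0)=0,\tag{2.1}$$

with derivatives evaluated at $(\bar y,\bar u)$. By [4, Theorem 3.1], there exist $\bar\alpha\ge0$, $\lambda\in\mathbb R^N$, and an adjoint state $\bar\varphi$ such that

$$\bar\alpha+|\lambda|>0\tag{2.2}$$

and $\bar u$ minimizes, among all controls, the integral over $\Sigma_T$ of the Hamiltonian $\bar\alpha\,l(x,t,\bar y,u)+\bar\varphi f(x,t,\bar y,u)$. The adjoint state is the solution by transposition of [4, Theorem 6.3]. Its trace is therefore determined by

$$\int_{\Sigma_T}\bar\varphi g=\bar\alpha\Big(\int_{\Omega_T}\partial_yL\,z_g+\int_{\Sigma_T}\partial_yl\,z_g\Big)+\sum_j\lambda_jz_g(x_j,t_j).\tag{2.3}$$

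We call such a triple $(\bar\alpha,\lambda,\bar\varphi)$ a *Pontryagin multiplier*. Our question is whether (2.2) can be improved to

$$\bar\alpha+\|\bar\varphi\|_{L^1(\Sigma_T)}>0.\tag{2.4}$$

DEFINITION 2.1. *A vector $\lambda\neq0$ is invisible if $\sum_j\lambda_jz_g(x_j,t_j)=0$ for every $g\in L^\infty(\Sigma_T)$.*

If no vector is invisible, (2.2) implies (2.4). If $\lambda$ is invisible, it satisfies the principle with $\bar\alpha=0$ regardless of the cost.

We shall also work in the whole space. For $0<\varepsilon<1/2$, let $\mathcal A_\varepsilon(\tau)$ be the set of measurable symmetric matrix fields $a$ on $\mathbb R^n\times(0,\tau)$ with $|a-I|\le\varepsilon$. A *solution with datum $\mu$* of

$$w_t=\operatorname{div}(a\nabla w)\tag{2.5}$$

is a weak solution that has finite energy on $\mathbb R^n\times(s,\tau)$ for all $s>0$, is bounded in $L^1(\mathbb R^n)$, and tends weakly\* to the measure $\mu$ as $t\to0$. It is unique, as one sees by testing with the continuous solutions of the backward equation.

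We write $G_a(x,t;\xi)$ for the solution with datum $\delta_\xi$, and $K(x,t)=(4\pi t)^{-n/2}e^{-|x|^2/4t}$ for the heat kernel. We use Aronson's bounds [1],

$$ct^{-n/2}e^{-C|x-\xi|^2/t}\le G_a(x,t;\xi)\le Ct^{-n/2}e^{-c|x-\xi|^2/t}.$$

We also use the interior Harnack and Hölder estimates for bounded measurable coefficients [2], and the interior $W^{2,1}_p$ estimates for Lipschitz coefficients [9].

## 3. Operators with invisible multipliers

THEOREM 3.1. *Let $n\ge2$, $0<\varepsilon<1/2$, and $c_1,\dots,c_N>0$. There exist $\tau>0$, distinct points $\xi_1,\dots,\xi_N$ in the open unit ball, and $a\in\mathcal A_\varepsilon(\tau)$ with $a=I$ for $|x|\ge1$, such that*

$$G_a(x,t;\xi_j)=c_jK(x,t)\qquad\text{for }|x|\ge1,\quad 0<t<\tau,\quad 1\le j\le N.$$

THEOREM 3.2. *Let $n\ge2$. Let $\Omega$, $T$, distinct points $x_1,\dots,x_N\in\Omega$, and $c_1,\dots,c_N>0$ be given. There is a bounded, measurable, symmetric, uniformly elliptic matrix $a(x,t)$, equal to $I$ near $\Sigma_T$, such that for every $g\in L^\infty(\Sigma_T)$ the solution of*

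$$y_t=\operatorname{div}(a\nabla y)\ \text{ in }\Omega_T,\qquad\partial_\nu y=g\ \text{ on }\Sigma_T,\qquad y(0)=0$$

*satisfies*

$$\frac{y(x_1,T)}{c_1}=\dots=\frac{y(x_N,T)}{c_N}.$$

*Given $\varepsilon>0$, one can also achieve $|a-I|\le\varepsilon$, provided the points are suitably chosen and $T$ is small enough.*

Thus the reachable set in $\mathbb R^N$ can be any line spanned by a positive vector. For a linear equation, one could discard the redundant constraints. The next result shows that for a semilinear equation there may be no useful multiplier at all.

THEOREM 3.3. *Let $n\ge2$ and $N\ge2$. Let $\Omega$, $T$, and distinct points $x_j\in\Omega$ be given, and take $t_j=T$ for all $j$. There is a problem* (P)*, satisfying the hypotheses of* [4] *and having a unique solution, for which every Pontryagin multiplier has $\bar\alpha=0$ and $\bar\varphi=0$ on $\Sigma_T$. In particular,* (2.2) *cannot be replaced by* (2.4).

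## 4. Limits of the degeneracy

The following theorem applies to all data allowed in section 2.

THEOREM 4.1.

(i) *Let $\lambda$ be invisible, and put $t_*=\max\{t_j:\lambda_j\ne0\}$. Then $n\ge2$, and the entries $\lambda_j$ with $t_j=t_*$ include both signs. Hence* (2.4) *holds if $n=1$ or if the times $t_j$ are pairwise distinct.*

(ii) *For every ball in $\Omega$ there is a $g$ such that $z_g(\cdot,T)$ is not constant on that ball.*

By (ii), the finite set on which all states agree in Theorem 3.2, with $c_j=1$, cannot be replaced by a set with interior points.

A vector with entries of both signs is orthogonal to some positive vector. Theorems 3.2 and 4.1 therefore give a complete classification at the final time.

COROLLARY 4.2. *Fix $\Omega$, $T$, and the points $(x_j,T)$. A vector $\lambda\ne0$ is invisible for some equation of the form* (2.1) *if and only if $n\ge2$ and $\lambda$ has entries of both signs.*

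## 5. An approximate solution with compact support

From now on $n\ge2$. Write $x=(x',x_n)$, $r=|x|$, and $\theta=x/r=(\theta',\theta_n)$. Let $e=(0,\dots,0,1)$ and $K_\pm=K(x\mp e,t)$. The central result is the following; its proof is completed in section 6.

PROPOSITION 5.1. *For $0<\varepsilon<1/2$ there exist $\tau,R>0$ and $a\in\mathcal A_\varepsilon(\tau)$ such that the solution $w$ of* (2.5) *with datum $\delta_e-\delta_{-e}$ satisfies*

$$a=I,\ \ w=\pm K_\pm\quad\text{for }|x\mp e|\le\tfrac14;\qquad a=I,\ \ w=0\quad\text{for }r\ge R.$$

It suffices to obtain $|a-I|\le C_n\varepsilon$ for small $\varepsilon$, where $C_n$ denotes constants depending only on $n$. We introduce a second small parameter $\delta$ and work for $0<t\le2\delta^2$. The constants $c$, $C$, and those in $O(\cdot)$ may depend on $n$ and $\varepsilon$, but not on $\delta$ or on the layer index $j$ used below. All estimates are made in the region $|x\pm e|>1/8$.

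*Step 1. An odd wave with faster decay.* Choose a smooth, nondecreasing, unbounded function $\gamma(r)$ that vanishes for $r\le\varepsilon^{-2}$ and satisfies $r\gamma'\le\varepsilon$, with equality wherever $\gamma\ge1/2$. Define $R_k$ by $\gamma(R_k)=k$. In this step $r\le R_9$.

For $r\ge R_{1/2}$ put

$$\nu=\varepsilon r+(\gamma+\varepsilon)^2-(\gamma+\varepsilon),\qquad L=(n-1)\gamma/\nu .$$

Then $\varepsilon r/2\le\nu\le2\varepsilon r$. Extend $L$ smoothly to smaller $r$, keeping $L\ge1/r$. Set

$$\omega=(|x'|^2+L^2t^2)^{1/2},\qquad s=|x'|/\omega,\qquad H=\gamma\,(r+\omega),\qquad W=(K_+-K_-)e^{-H/t}.$$

Near $\pm e$ we modify $W$ by multiplying the smaller term $K_\mp$ by a smooth cutoff, equal to $0$ for $|x\mp e|\le1/3$ and to $1$ for $|x\mp e|\ge1/2$. This causes a relative error $O(e^{-c/t})$.

The *exponent* of $W$ is

$$d_W=\tfrac14(r^2+1-2|x_n|)+\gamma\,(r+|x'|).$$

With $m_W=t^{-n/2}e^{-d_W/t}$, differentiation of the two terms of $W$ gives

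$$|W|+t|\nabla W|+t^2|\nabla^2W|\le Cm_W,\qquad t^2\partial_t\nabla W=d_W\nabla W+O(m_W).\tag{5.1}$$

For $r\ge\varepsilon^{-2}$ we have

$$\nabla W=\frac Wt\big(-\Lambda\theta+M(e-\theta_n\theta)\big),\tag{5.2}$$

where

$$\Lambda=\frac r2-\frac{\theta_n}2\coth\frac{x_n}{2t}+\partial_rH\ge\frac r4,\qquad M=\frac12\coth\frac{x_n}{2t}+\frac{\gamma x_n}{\omega}.$$

The vector $e-\theta_n\theta$ is orthogonal to $\theta$ and has length $|\theta'|$.

We claim that

$$t|\nabla W|\ge c\,m_W.\tag{5.3}$$

For $r\ge\varepsilon^{-2}$, use the radial part of (5.2) if $|x_n|\ge t$ and the tangential part otherwise. For $r\le\varepsilon^{-2}$ and $x_n\ge0$, we have, up to the cutoff error,

$$2t\nabla W=-K_+\big[(1-k)x-(1+k)e\big],\qquad k=e^{-x_n/t}.$$

If $x_n\le1/2$, the last component of the bracket is at most $-1/2$. If $x_n\ge1/2$, the bracket is exponentially close to $x-e$. The case $x_n\le0$ is symmetric, and (5.3) follows.

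Next we compute the defect of $W$ for $r\ge\varepsilon^{-2}$. Since $K_+-K_-$ is caloric,

$$\frac{t^2(W_t-\Delta W)}W=H-tH_t-x\cdot\nabla H+\coth\frac{x_n}{2t}\,\partial_nH-|\nabla H|^2+t\Delta H .\tag{5.4}$$

Put $p=\gamma+r\gamma'(1+|\theta'|)$. Using $\omega=|x'|+O(t)$ and $Lt/\omega=\sqrt{1-s^2}$, we find

$$H_t=O(1),\qquad\nabla H=(p+O(t))\theta+\frac{\gamma}{\omega}(x',0),\qquad t\Delta H=\frac\gamma L(n-1-s^2)\sqrt{1-s^2}+O(t).$$

Also $s|\theta'|=|\theta'|+O(t)$ and $\theta_n\coth(x_n/2t)=|\theta_n|+O(t)$. Hence the right-hand side of (5.4) is $V+O(t)$, where

$$V=V_0-\gamma^2s^2+\frac\gamma L(n-1-s^2)\sqrt{1-s^2},$$

$$V_0=-r^2\gamma'(1+|\theta'|)+p|\theta_n|-p^2-2p\gamma|\theta'|.$$

In particular, $|V_0|\le C_n\varepsilon r$ and $|V|\le C_nr$.

Suppose that $\gamma\ge1/2$. Then $V_0+\nu$ is Lipschitz and vanishes on the axis $x'=0$, so $(1-s^2)(V_0+\nu)=O(t)$. The choice of $L$ now gives $V=s^2V_1+O(t)$, with

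$$V_1=V_0+\nu-\gamma^2-\nu\Big(\frac1{1+\sqrt{1-s^2}}+\frac{\sqrt{1-s^2}}{n-1}\Big),\qquad|V_1|\le C_n\varepsilon r .$$

With the convention $(\theta\otimes B)\xi=(B\cdot\xi)\theta$, define

$$a_1=I+\frac V{\Lambda^2}\,\theta\otimes\theta,\qquad a_2=I+\theta\otimes B,\qquad B=-\frac{r^2V_1}{\Lambda}\,\frac{e-\theta_n\theta}{\omega}\,\frac1{\omega M}.$$

The matrix $a_2$ is used only where $\gamma\ge1/2$. There

$$|M||\theta'|\ge\tfrac12|\theta'|+\gamma s|\theta_n|\ge s/2,\qquad |B|=\frac{s^2|V_1|}{\Lambda|M||\theta'|}\le C_n\varepsilon .$$

Both matrices therefore satisfy $|a_i-I|\le C_n\varepsilon$.

They also satisfy $t|\nabla a_i|+t^2|\partial_ta_i|\le C$. Indeed, this bound holds for $x'/\omega$, $t/\omega$, $\tanh(x_n/2t)$, and $x_n\coth(x_n/2t)$. Moreover, $e-\theta_n\theta=(-\theta_n\theta',|\theta'|^2)$, and

$$\frac1{\omega M}=\frac{2\tanh(x_n/2t)}{\omega+2\gamma x_n\tanh(x_n/2t)}$$

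has a denominator bounded away from zero.

By (5.2),

$$(a_1-I)\nabla W=-\frac{VW}{t\Lambda}\theta,\qquad(a_2-I)\nabla W=-\frac{s^2V_1W}{t\Lambda}\theta .$$

The radial derivatives of $V$, $s^2V_1$, and $\Lambda$ are $O(1)$. Both fields thus have divergence $VW/t^2+O(m_W/t)$, and

$$W_t-\operatorname{div}(a_i\nabla W)=O(m_W/t),\qquad i=1,2.\tag{5.5}$$

The purpose of $a_2$ is that $a_2\theta=\theta$. On radial functions it gives the ordinary Laplacian.

Define $a_0=I$ for $r\le\varepsilon^{-2}$, $a_0=a_1$ from there up to $R_{1/2}$, $a_0=a_2$ on $[R_1,R_7]$, and $a_0=I$ for $r\ge R_8$. In the two gaps, take convex combinations with smooth radial weights. Then (5.5) holds for $a_0$ when $r\le R_7$. We shall modify $a_0$ near $R_9$ in Step 3. Write $\mathcal L=\partial_t-\operatorname{div}(a_0\nabla\,\cdot)$.

*Step 2. A radial wave takes over.* For a complex function $\Phi(x)$, the *wave with phase $\Phi$* is $t^{-n/2}\operatorname{Re}e^{-\Phi/t}$. Its *exponent* is $\operatorname{Re}\Phi$. With the bilinear dot product,

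$$\frac{t^2\mathcal L(t^{-n/2}e^{-\Phi/t})}{t^{-n/2}e^{-\Phi/t}}=\Phi-a_0\nabla\Phi\cdot\nabla\Phi+t\operatorname{div}(a_0\nabla\Phi)-\frac{nt}2 .\tag{5.6}$$

Take $\Phi_0=(r+10+2i)^2/4$. Since $(\Phi_0')^2=\Phi_0$, expression (5.6) is $O(t)$ for $R_1\le r\le R_9+1$. Furthermore,

$$\operatorname{Re}\Phi_0=\frac{r^2}4+5r+24,\qquad \frac{r^2}4+\Big(\gamma-\frac12\Big)r\le d_W\le\frac{r^2+1}4+2\gamma r .$$

Hence $\operatorname{Re}\Phi_0\ge d_W+1$ on $[R_1,R_2]$, while $d_W\ge\operatorname{Re}\Phi_0+1$ on $[R_6,R_7]$. Using smooth cutoffs, we switch on the wave $\Phi_0$ in the first interval and switch off $W$ in the second.

*Step 3. Removing the radial wave.* This step adapts the alternation of Pliś and Miller. Put $r_0=R_9$ and $P=\operatorname{Re}\Phi_0(r_0)>0$. Using the principal square root, let

$$Z(b,\rho,k,\psi)=\big(Pb^2+ib\psi+(1+\varepsilon\sin\pi\rho)k^2\big)^{1/2}.$$

For $k=1$ and $\psi=0$, this is smaller than $(Pb^2+1)^{1/2}$ on $-1<\rho<0$ and larger on $0<\rho<1$. By compactness, there exist $\kappa>0$ and $q>1$ such that

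$$\int_{-1}^0\operatorname{Re}Z\,d\rho\le(Pb^2+1)^{1/2}-2\kappa,\qquad\int_0^1\operatorname{Re}Z\,d\rho\ge(Pb^2+q^2)^{1/2}+2\kappa\tag{5.7}$$

whenever $0\le b\le1$, $1\le k\le q$, and $|\psi|\le q-1$.

For $j\ge0$ define

$$\beta_j=q^j,\qquad\sigma_j=(P+\beta_j^2)^{1/2},\qquad\mu_j=\sigma_j+i\beta_j,\qquad r_{j+1}=r_j+\frac\delta{\beta_j}+\frac\delta{\beta_{j+1}}.$$

The layers $I_j=\{|r-r_j|\le\delta/\beta_j\}$ are adjacent and accumulate at a radius $r_\infty\le r_0+C\delta$. On $I_j$ use the coordinate $\rho=\beta_j(r-r_j)/\delta\in[-1,1]$, and redefine

$$a_0=I+\varepsilon\sin(\pi\rho)\,(I-\theta\otimes\theta).$$

Put $D_0=0$ and $D_j=D_{j-1}+\sigma_j(r_j-r_{j-1})$, so that $2\delta j\le D_j\le C\delta j$. The further radial phases are

$$\Phi_j=\mu_j^2+D_j+\mu_j(r-r_j),\qquad j\ge1.$$

On $I_0$, the phase $\Phi_0$ obeys the same formula up to $O(\delta^2)$.

Cover the unit sphere by finitely many small caps $O_l$, and choose distinct numbers $k_l\in[1,q]$. On each cap choose a smooth real function $\psi_l$ with $|\psi_l|\le q-1$ whose spherical gradient has length $k_lr_0$. For small enough caps one may take

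$$\psi_l=k_lr_0\big(\operatorname{dist}(\cdot,p_l)-\pi/2\big),$$

where $p_l$ is at distance $\pi/2$ from the center of $O_l$. Choose also smooth functions $h_l\ge0$ whose zero sets cover the sphere, with $h_l$ equal to a large constant $h_*$ outside a compact subset of $O_l$.

For $x\in I_j$ with $\theta\in O_l$, define the angular phase

$$\Phi_{jl}=P+D_j+i\beta_j\psi_l(\theta)+\delta\Big(-\kappa+h_l(\theta)+\int_0^\rho Z\big(\beta_j^{-1},\rho',k_l,\psi_l(\theta)\big)\,d\rho'\Big).$$

Its radial derivative is $\beta_jZ$. Its tangential gradient has square $-\beta_j^2k_l^2+O(\delta\beta_j^2)$. Thus each of the phases $\Phi_j$, $\Phi_{j+1}$, $\Phi_{jl}$ satisfies, on $I_j$,

$$\Phi-a_0\nabla\Phi\cdot\nabla\Phi=O(\delta\beta_j^2),\quad\Phi=O(\beta_j^2),\quad\nabla\Phi=O(\beta_j),\quad\nabla^2\Phi=O(\beta_j^2/\delta).\tag{5.8}$$

Since $\nabla a_0=O(\beta_j/\delta)$ and $t\le2\delta^2$, expression (5.6) is $O(\delta\beta_j^2)$.

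To compare the waves on $I_j$, consider their *heights* $(\operatorname{Re}\Phi-P-D_j)/\delta$. The heights of $\Phi_j$ and $\Phi_{j+1}$ are $\rho\sigma_j/\beta_j$ and $\rho\sigma_{j+1}/\beta_j$, with an error $O(\delta)$ for $\Phi_0$. Up to that error, the definitions and (5.7) give the following comparisons.

- At $\rho=0$, both radial heights are $0$, and for each $\theta$ some angular height is $-\kappa$.
- At $\rho=-1$, every angular height exceeds that of $\Phi_j$ by at least $\kappa$.
- At $\rho=1$, every angular height exceeds that of $\Phi_{j+1}$ by at least $\kappa$.
- Where $h_l=h_*$, the height of $\Phi_{jl}$ exceeds some other angular height by at least $\kappa$, provided $h_*$ is large enough.

The heights are Lipschitz in $\rho$, uniformly in $j$ and $\delta$. Fix $\rho_0>0$ so small that the first three comparisons persist, with margin $\kappa/2$, within distance $\rho_0$.

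In $I_j$, switch on $\Phi_{j+1}$ over $-\rho_0<\rho<0$ and switch off $\Phi_j$ over $0<\rho<\rho_0$. Cut off $\Phi_{jl}$ in the region $|\rho|>1-\rho_0$, and near $\partial O_l$ within the region $h_l=h_*$. The derivatives of order $k\le2$ of these cutoffs are $O((\beta_j/\delta)^k)$.

*Step 4. The sum of the waves.* Let $w_0$ be the sum of $W$ and all the other waves, each multiplied by its cutoff. On

$$U=\{|x-e|>\tfrac18,\ |x+e|>\tfrac18,\ r<r_\infty\},$$

let $d(x)$ be the smallest exponent among the waves in use at $x$. By construction,

$$\text{a wave is cut off only where its exponent is at least }d+\kappa\delta/2.\tag{5.9}$$

In particular, $d$ is locally a minimum of finitely many Lipschitz functions.

Let $\beta(r)$ equal $1$ for $r\le r_0$ and be piecewise linear with $\beta(r_j)=\beta_j$. Define the local length and the local amplitude by

$$\ell=t/\beta,\qquad m=t^{-n/2}e^{-d/t}.$$

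The errors caused by the cutoffs in Steps 2 and 3 are $O(e^{-\kappa/(4\delta)}m/\ell^2)$, by (5.9). Collecting the estimates, we obtain in $U$

$$c\le d\le C\beta^2,\qquad|\nabla d|\le C\beta,\qquad\partial_rd\ge c\beta\ \text{ for }r\ge2,\tag{5.10}$$

$$|a_0-I|\le C_n\varepsilon,\qquad\ell|\nabla a_0|+\ell^2|\partial_ta_0|\le C,\tag{5.11}$$

$$|w_0|+\ell|\nabla w_0|+\ell^2|\nabla^2w_0|\le Cm,\qquad\ell^2|\mathcal Lw_0|\le C\delta\,m.\tag{5.12}$$

Moreover, $\mathcal Lw_0=0$ within distance $1/3$ of $\pm e$.

A *cell* is a cylinder $Q=B(x,\ell)\times(t-\ell^2,t+\ell^2)$, where $4\le|x|<r_\infty$, $t\le\delta^2$, and $\ell=\ell(x,t)$. We write $kQ$ for its parabolic dilate. For small $\delta$, both $\ell$ and $m$ vary by at most a fixed factor on $4Q$.

LEMMA 5.2. *For every $\eta>0$ there is $\kappa_1>0$ such that, for all sufficiently small $\delta$, the set $E=\{\ell|\nabla w_0|\le2\kappa_1m\}$ lies in $\{r\ge R_1\}$ and satisfies $|E\cap Q|\le\eta|Q|$ for every cell $Q$.*

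*Proof.* The first assertion follows from (5.3). Suppose that the second fails. Then there are $\delta_i\to0$ and cells, with centers $(x_i,t_i)$ and lengths $\ell_i$, in which $\ell|\nabla w_0|\le m/i$ on a proportion greater than $\eta$.

Use the variables $X=(x-x_i)/\ell_i$ and $S=(t-t_i)/\ell_i^2$. Only boundedly many waves meet each cell. By (5.1) and (5.8), along a subsequence the contribution of each wave to $\ell_i\nabla w_0/m(x_i,t_i)$ converges uniformly. Waves that are being cut off contribute zero, by (5.9). It suffices to show that the total limit is nonzero almost everywhere.

A wave with phase $\Phi$ contributes

$$-\operatorname{Re}\big(b\,\zeta\,e^{-\zeta\cdot X+pS}\big),\qquad\zeta=\lim\frac{\nabla\Phi(x_i)}{\beta(|x_i|)},\qquad p=\lim\frac{\Phi(x_i)}{\beta(|x_i|)^2},$$

with $b\in\mathbb C$. If this wave realizes $d(x_i)$, then $|b|=1$.

Suppose first that $|x_i|\ge R_8$. At most one radial wave survives in the limit, and its $\zeta$ is radial and nonreal. The surviving angular waves belong to one layer. The tangential parts of their vectors $\zeta$ are purely imaginary and have distinct nonzero lengths, because the $k_l$ are distinct. All the vectors $\zeta$ and $\bar\zeta$ are therefore distinct and nonzero. The limit is a nonzero real-analytic field, so its zero set is null.

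Suppose now that $|x_i|\le R_8$. Only $W$ and $\Phi_0$ occur. By (5.1), the contribution of $W$ has the form $e^{p_0S}N(X)$ with $p_0$ real. The number $p$ belonging to $\Phi_0$ is nonreal. If $b\ne0$, then for each $X$ the limit is a nonzero analytic function of $S$. If $b=0$, then $W$ realizes $d(x_i)$, and $N$ has no zeros by (5.3). In both cases the zero set is null. $\square$

## 6. Exact solutions

If $v,F\in\mathbb R^n$ and $v\ne0$, put $h=F-v$ and

$$a=I+\frac{h\otimes v+v\otimes h}{|v|^2}-\frac{(h\cdot v)\,v\otimes v}{|v|^4}.\tag{6.1}$$

This matrix is symmetric, $av=F$, and $|a-I|\le3|h|/|v|$. Consequently, if $w_t=\operatorname{div}F$ and $|F-\nabla w|\le\varepsilon|\nabla w|$, then $w$ solves (2.5) with a symmetric $a$ satisfying $|a-I|\le3\varepsilon$. We set $a=I$ where $\nabla w=0$.

To use (6.1), we must move the error of $w_0$ away from its critical points. We work in $U\times(0,\delta^2)$ with the norm $\|f\|=\sup\ell^2|f|/m$.

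LEMMA 6.1. *There are constants $\kappa_1,C>0$, independent of small $\delta$, with the following property. If $\|f\|<\infty$ and $f=0$ within distance $1/3$ of $\pm e$, then*

$$f=\mathcal Lv+\operatorname{div}J,\qquad|v|+\ell|\nabla v|+\ell|J|\le C\|f\|m .$$

*Here $v$ and $J$ vanish within distance $1/4$ of $\pm e$, and $J=0$ wherever $\ell|\nabla w_0|\le\kappa_1m$.*

*Proof. Step 1. A flux without the last restriction.* For small $\delta$, (5.10) gives

$$-\partial_r(m/\ell)\ge cm/\ell^2\quad(r\ge2),\qquad\partial_t(t^{-k}m)\ge ct^{-k-2}m\quad(k=0,1,2).\tag{6.2}$$

Let $\chi(r)$ be smooth, equal to $0$ for $r\le2$ and to $1$ for $r\ge3$. Put

$$g_1=-\chi(r)\,\theta\,r^{1-n}\int_r^{r_\infty}f(r'\theta,t)\,r'^{\,n-1}dr',\qquad f_1=f-\operatorname{div}g_1 .$$

By (6.2), $\ell|g_1|\le C\|f\|m$ and $\|f_1\|\le C\|f\|$. The function $f_1$ is supported in $r\le3$, where $\ell=t$.

Let $\phi$ be a radial mollifier supported in the unit ball. Let $Y$ be the integrable radial field, supported in the same ball, with $\operatorname{div}Y=\delta_0-\phi$. Put $\phi_t=t^{-n}\phi(\cdot/t)$ and $Y_t=t^{1-n}Y(\cdot/t)$. Define

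$$v_1(t)=\int_0^tf_1(t')*\phi_{t'}\,dt',\qquad g=g_1+f_1*Y_t+a_0\nabla v_1 .$$

Then $f=\mathcal Lv_1+\operatorname{div}g$. By (6.2), $|\nabla^kv_1|\le C\|f\|t^{-k}m$ for $k\le2$. Together with (5.11), this gives

$$\ell|g|+\ell^2|\operatorname{div}g|\le C\|f\|m .$$

*Step 2. Removing the flux near critical points.* Let $\eta>0$, to be fixed below, and take $\kappa_1$ from Lemma 5.2. Let $\vartheta\in[0,1]$ be a Lipschitz function of $\ell|\nabla w_0|/m$, equal to $1$ below $\kappa_1$ and to $0$ above $2\kappa_1$. By (5.10) and (5.12), we can arrange $\ell|\nabla\vartheta|\le C/\kappa_1$.

Cover $\{4\le r<r_\infty\}\times(0,\delta^2)$ by cells $Q_i$ whose dilates $4Q_i$ have bounded overlap. Choose the cover to admit a subordinate partition of unity $\chi_i$ with $\ell|\nabla\chi_i|\le C$. This is possible because $\ell$ varies slowly on its own scale. All cylinders are truncated at $t=\delta^2$.

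Solve

$$\mathcal Lz_i=\operatorname{div}(\chi_i\vartheta g)\quad\text{in }4Q_i,$$

with zero values on the parabolic boundary. Since $\vartheta$ vanishes outside $E$, the energy and Poincaré inequalities give

$$|Q_i|^{-1/2}\|z_i\|_{L^2(4Q_i)}\le C\sqrt\eta\,\|f\|m .$$

The right-hand side of the equation is bounded by $C\kappa_1^{-1}\|f\|m/\ell^2$ and vanishes outside $Q_i$. Interior $W^{2,1}_p$ estimates with $p>n+2$, applied after rescaling, yield

$$|z_i|+\ell|\nabla z_i|\le\begin{cases}C\kappa_1^{-1}\|f\|m&\text{in }3Q_i,\\ C\sqrt\eta\,\|f\|m&\text{in }3Q_i\setminus2Q_i.\end{cases}$$

Here $C$ is independent of $\eta$ and $\kappa_1$.

Let $\zeta_i$ be a standard cutoff, equal to $1$ on $2Q_i$ and supported in $3Q_i$. Put $v_2=\sum\zeta_iz_i$. The commutator terms are supported in the sets $3Q_i\setminus2Q_i$. Therefore

$$f=\mathcal L(v_1+v_2)+\operatorname{div}\big((1-\vartheta)g\big)+f',\qquad\|f'\|\le C\sqrt\eta\,\|f\|.$$

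Fix $\eta$ so that $C\sqrt\eta\le1/2$. The remainder $f'$ vanishes for $r\le3$, so the procedure applies to it again. Iterating and summing the geometric series proves the lemma. $\square$

*Proof of Proposition 5.1.* Apply Lemma 6.1 to $f=\mathcal Lw_0$, for which $\|f\|\le C\delta$. Put $w=w_0-v$ and $F=a_0\nabla w+J$. Then $w_t=\operatorname{div}F$.

Wherever $J\ne0$, we have $\ell|\nabla w|\ge(\kappa_1-C\delta)m$ and $\ell|J|\le C\delta m$. Fixing $\delta$ small enough, we obtain $|F-\nabla w|\le C_n\varepsilon|\nabla w|$ almost everywhere.

On $I_j$ we have $d\ge P-C\delta+2\delta j$. Hence

$$|w|+|\nabla w|+|F|\le Cm/\ell\le Ce^{-P/(2t)}\big(qe^{-2/\delta}\big)^j .$$

This tends to zero uniformly as $j\to\infty$. We may therefore extend $w$ and $F$ by zero to $r\ge r_\infty$, and the equation holds across that sphere.

Near $\pm e$ we have $w=\pm K_\pm$ and $F=\nabla w$. In $U$, both $w$ and $\nabla w$ tend uniformly to zero as $t\to0$. Formula (6.1) completes the proof, with $\tau=\delta^2$ and $R=r_\infty$. $\square$

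To repeat this construction with more sources, we need to turn a general positive tail into the exact heat kernel.

LEMMA 6.2. *Let $\tau\le1$. Let $G>0$ be caloric in $\{r>1\}\times(0,\tau)$, with*

$$G\le Ce^{-(r-1)^2/4t}\quad(r>1),\qquad G\ge ce^{-C/t}\quad(2\le r\le3).\tag{6.3}$$

*Given $0<\varepsilon<1/2$ and $R$ large enough, there exist $a\in\mathcal A_\varepsilon(\tau)$, equal to $I$ outside $\{R\le r\le2R\}$, and a bounded smooth weak solution $w$ of* (2.5) *in $\{r>1\}$, such that $w=G$ for $r\le R$ and $w=K$ for $r\ge2R$.*

*Proof. Step 1. The far field.* We show that, as $r\to\infty$ and uniformly in $t$,

$$\log G=-\frac{r^2+O(r)}{4t},\qquad\frac{\nabla G}G=-\frac x{2t}+o\Big(\frac rt\Big),\qquad\frac{\nabla^2G}G=\frac{x\otimes x}{4t^2}+o\Big(\frac{r^2}{t^2}\Big).\tag{6.4}$$

Fix $x=r\theta$. Poisson's formula in the half-space $\{y\cdot\theta>2\}$ gives

$$G(x,t)=\int_0^t\!\!\int_{y\cdot\theta=2}\frac{(x-y)\cdot\theta}\sigma\,K(x-y,\sigma)\,G(y,s)\,dy\,ds,\qquad\sigma=t-s.\tag{6.5}$$

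Restricting the integral to $|y|\le3$ and $t/r<s<2t/r$ shows that $G(x,t)\ge e^{-(r^2+Cr)/4t}$. With (6.3), this proves the first assertion.

Put $\zeta=(x-y)/2\sigma$, $\zeta_0=x/2t$, and $\tilde x=x-y/|y|$. Completing the square gives

$$\frac{|x-y|^2}\sigma+\frac{(|y|-1)^2}s=\frac{|\tilde x|^2}t+\frac{4\sigma t}s\Big|\zeta-\frac{\tilde x}{2t}\Big|^2\ge\frac{r^2-2r}t+2\sigma|\zeta-\zeta_0|^2 .$$

The integrand in (6.5), divided by $G(x,t)$, is thus a probability density bounded by

$$Cr\sigma^{-1-n/2}\exp\big(Cr/t-\sigma|\zeta-\zeta_0|^2/2\big).$$

Fix $\eta\in(0,1)$. On the set $|\zeta-\zeta_0|\ge\eta r/t$ we have $\sigma|\zeta-\zeta_0|^2\ge c\eta^2r^2/\sigma$. For $\sigma\ge t/2$ this is immediate. For $\sigma<t/2$ it follows from $|\zeta|\ge(r-2)/2\sigma$ and $|\zeta_0|\le r/4\sigma$. For large $r$, this lower bound absorbs $Cr/t$. The contribution of that set to the mean of $|\zeta-\zeta_0|^2$ therefore tends to zero, uniformly in $t$. As $\eta$ is arbitrary, the mean is $o(r^2/t^2)$.

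Now differentiate (6.5) in $x$, keeping the half-space fixed. The kernel is multiplied by $-\zeta+O(|\zeta|/r^2)$ for the gradient and by $\zeta\otimes\zeta+O(|\zeta|^2/r^2)$ for the Hessian. This proves (6.4).

*Step 2. Interpolation.* Let $\chi=\chi_0(r/R)$ increase smoothly from $0$ at $r=R$ to $1$ at $r=2R$. Put

$$h=\log(K/G),\qquad\tilde w=Ge^{\chi h},\qquad f=\tilde w_t-\Delta\tilde w .$$

Since $G$ and $K$ are caloric,

$$\frac f{\tilde w}=\chi(1-\chi)|\nabla h|^2-2\nabla\chi\cdot\nabla h-h\Delta\chi-2h\nabla\chi\cdot(\nabla\log G+\chi\nabla h)-h^2|\nabla\chi|^2 .$$

The heat kernel also satisfies (6.4). In the annulus we therefore have $h=O(R/t)$ and $\nabla h=o(R/t)$, while $\nabla^2h$ and $\nabla^2\log G$ are $o(R^2/t^2)$. Also, $\partial_t\log G=\Delta G/G$ and $\partial_t\log K$ both equal $(1+o(1))r^2/4t^2$. It follows that

$$|\nabla f|\le o(1)\frac{R^3}{t^3}\tilde w,\qquad|\nabla\tilde w|\ge\frac R{3t}\tilde w,\qquad\partial_t\Big(\frac{\tilde w}t\Big)\ge\frac{R^2}{6t^3}\tilde w .$$

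Thus $v=\int_0^tf\,dt'$ is supported in the annulus and satisfies $|\nabla v|\le o(1)|\nabla\tilde w|$. The function $w=\tilde w-v$ solves $w_t=\operatorname{div}\nabla\tilde w$. Apply (6.1) with $F=\nabla\tilde w$. $\square$

*Remark 6.3.* Suppose that $a=I$ for $r\ge1/2$ and that $|\xi|<1/2$. Then every positive multiple of $G_a(\cdot,\cdot;\xi)$ satisfies (6.3). The lower bound is Aronson's. For the upper bound, note that $G_a$ is bounded for $r\ge1$ and has zero initial values there. In each half-space $\{x\cdot\theta>1\}$, compare it with $C\operatorname{erfc}\big((x\cdot\theta-1)/2\sqrt t\big)$.

## 7. Proofs of the theorems

*Proof of Theorem 3.1.* We use induction on $N$. The scaling $G\mapsto k^nG(kx,k^2t)$ preserves $K$, the masses of the sources, and the bound on $a-I$. We apply it freely, decreasing $\tau$ when necessary.

For $N=1$, apply Lemma 6.2 to $G=K/c_1$ and rescale.

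Let $N\ge2$. Take one configuration for $(c_1,\dots,c_{N-1})$ and another for $c_N$. Shrink their unit balls to radius $1/8$, and translate them to $e$ and $-e$, respectively. Insert their coefficients into the matrix of Proposition 5.1. Call the resulting matrix $a$ and the poles $\xi_1,\dots,\xi_N$.

Fix $j<N$ and start from the function $w$ of Proposition 5.1. In $B(e,1/4)$, replace it by $c_j^{-1}$ times the $j$th fundamental solution of the first configuration. In $B(-e,1/4)$, replace it by $-c_N^{-1}$ times the fundamental solution of the second. The old and new functions agree for $1/8\le|x\mp e|\le1/4$. The result is therefore the solution of (2.5) with datum $\delta_{\xi_j}/c_j-\delta_{\xi_N}/c_N$, and it vanishes for $r\ge R$.

By uniqueness, all the functions $G_a(\cdot,\cdot;\xi_j)/c_j$ coincide for $r\ge R$. Rescale so that this radius becomes $1/2$. By Remark 6.3, Lemma 6.2 applies to their common exterior value. Inserting the annular coefficients of that lemma continues all $N$ functions to $K$ at once. A last rescaling finishes the proof. $\square$

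*Proof of Theorem 3.2.* Scale and translate the configuration of Theorem 3.1 so that its closed unit ball becomes a ball $B\subset\Omega$. Denote its matrix by $\hat a$. The functions

$$w_j=G_{\hat a}(\cdot,\cdot;\xi_j)/c_j-G_{\hat a}(\cdot,\cdot;\xi_N)/c_N$$

are supported in $B$.

Since $n\ge2$ and $\Omega$ is connected, there is a smooth volume-preserving diffeomorphism $\Psi$ of $\Omega$, equal to the identity outside a compact set, with $\Psi(\xi_j)=x_j$; see [3]. It is obtained by moving the points one at a time with compactly supported divergence-free fields.

Put $k=\tau/2T$. For $x\in B$, define

$$a(\Psi(x),t)=k\,D\Psi(x)\,\hat a\big(x,k(T-t)\big)\,D\Psi(x)^{\mathsf T},\qquad\varphi_j(\Psi(x),t)=w_j\big(x,k(T-t)\big).$$

Outside $\Psi(B)$, set $a=I$ and $\varphi_j=0$. Then $\varphi_j$ solves the backward equation, is supported in a fixed compact subset of $\Omega$, and is bounded in $L^1(\Omega)$. As $t\to T$, it tends weakly\* to $\delta_{x_j}/c_j-\delta_{x_N}/c_N$.

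Let $y\in C(\bar\Omega_T)\cap L^2(0,T;H^1(\Omega))$ satisfy $y_t-\operatorname{div}(a\nabla y)=F\in L^\infty(\Omega_T)$ and $y(0)=0$. Test with $\varphi_j$ on $(0,T')$ and let $T'\to T$. We obtain

$$\frac{y(x_j,T)}{c_j}-\frac{y(x_N,T)}{c_N}=\int_{\Omega_T}F\varphi_j .\tag{7.1}$$

Taking $F=0$ proves the first assertion. If $x_j=\xi_j$ and $T<\tau$, we may instead take $k=1$ and $\Psi$ equal to the identity. This proves the second. $\square$

*Proof of Theorem 4.1.* For part (ii), put $t_*=T$. For small $h>0$, let $g$ be the indicator of $\Gamma_0\times(t_*-h,t_*)$, where $\Gamma_0\subset\partial\Omega$ has positive surface measure.

The function $z=z_g$ is nonnegative, vanishes up to time $t_*-h$, and is not identically zero before $t_*$. Harnack's inequality gives $z(\cdot,t_*)>0$ in $\Omega$. Constraints at earlier times contribute nothing when $h$ is small. Hence the entries of an invisible vector at time $t_*$ must include both signs.

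We need two further estimates, with constants independent of small $h$. First, Harnack's inequality at scale $\sqrt{t_*-t}$ gives, for $x$ in a fixed compact subset of $\Omega$,

$$z(x,t)\le Cz(x,t_*),\qquad t\le t_*.\tag{7.2}$$

Second, let $B\Subset\Omega$ be a fixed ball with center $x_0$. Since $z(x_0,t_*-h)=0$, the interior Hölder estimate gives, for some $\alpha>0$,

$$z(x_0,t_*)\le Ch^\alpha\sup_{B\times(0,t_*)}z .\tag{7.3}$$

If $z(\cdot,t_*)$ were constant on $B$, these estimates would give $1\le Ch^\alpha$. This proves (ii).

Finally, let $n=1$ and take $\Gamma_0$ to be the left endpoint of $\Omega$. Let $x_1$ be the leftmost point with a nonzero multiplier at time $t_*$. Let $z^0$ solve (2.1) with $g=0$ and initial value $1$. It is continuous, and by Harnack's inequality it is bounded below by a positive constant on $\{x_1\}\times[0,T]$.

By (7.2) and comparison on the interval to the right of $x_1$, we have $z\le Cz(x_1,t_*)z^0$ there for $t\le t_*$. Now (7.3) gives $z(x_j,t_*)\le Ch^\alpha z(x_1,t_*)$ for every $x_j>x_1$. Divide the invisibility relation by $z(x_1,t_*)$ and let $h\to0$. We obtain $\lambda_1=0$, a contradiction. $\square$

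*Proof of Theorem 3.3.* Take $Ay=-\operatorname{div}(a\nabla y)$ from Theorem 3.2, with all $c_j=1$. The function $\varphi_1$ in (7.1) is continuous for $t<T$ and tends to $\delta_{x_1}-\delta_{x_N}$. It is therefore positive on some cylinder $D\Subset\Omega_T$. Choose

$$\mathcal K=[-1,1],\qquad f=u,\qquad f_0=\mathbf 1_D\frac{y^2}{1+y^2},\qquad L=\mathbf 1_D\,y,\qquad l=u^2,$$

with zero initial state and the constraints $y_u(x_j,T)=0$. These data satisfy the hypotheses of [4].

For a feasible control, (7.1) gives

$$\int_D\varphi_1\frac{y_u^2}{1+y_u^2}=0 .$$

Thus $y_u=0$ in $D$, and the cost equals $\int_{\Sigma_T}u^2$. The unique solution is therefore $\bar u=0$, with $\bar y=0$. At this solution, (2.1) is the linear equation of Theorem 3.2.

Let $(\bar\alpha,\lambda,\bar\varphi)$ be a Pontryagin multiplier. The functional $\int_{\Sigma_T}(\bar\alpha u^2+\bar\varphi u)$ is minimized over $|u|\le1$ at $u=0$. Hence $\bar\varphi=0$ on $\Sigma_T$. By (2.3) and Theorem 3.2,

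$$\bar\alpha\int_Dz_g+\Big(\sum_j\lambda_j\Big)z_g(x_1,T)=0\qquad\text{for all }g\in L^\infty(\Sigma_T).$$

First take $g=\mathbf 1_{\{t>T-h\}}$, with $h$ so small that $z_g=0$ in $D$. Since $z_g(x_1,T)>0$, we get $\sum_j\lambda_j=0$. Then take $g=1$, for which $z_g>0$ in $D$. This gives $\bar\alpha=0$. $\square$

## References

[1] D. G. Aronson, *Non-negative solutions of linear parabolic equations*, Ann. Scuola Norm. Sup. Pisa (3), 22 (1968), pp. 607–694.

[2] D. G. Aronson and J. Serrin, *Local behavior of solutions of quasilinear parabolic equations*, Arch. Rational Mech. Anal., 25 (1967), pp. 81–122.

[3] W. M. Boothby, *Transitivity of the automorphisms of certain geometric structures*, Trans. Amer. Math. Soc., 137 (1969), pp. 93–100.

[4] E. Casas, *Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations*, SIAM J. Control Optim., 35 (1997), pp. 1297–1327.

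[5] E. Casas, J.-P. Raymond, and H. Zidani, *Pontryagin's principle for local solutions of control problems with mixed control-state constraints*, SIAM J. Control Optim., 39 (2000), pp. 1182–1203.

[6] N. Filonov, *Second-order elliptic equation of divergence form having a compactly supported solution*, J. Math. Sci., 106 (2001), pp. 3078–3086.

[7] H. Koch and D. Tataru, *Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients*, Comm. Partial Differential Equations, 34 (2009), pp. 305–366.

[8] S. Krymskii, A. Logunov, and F. Pagano, *Eigenfunctions with double exponential rate of localization*, arXiv:2501.15354.

[9] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*, AMS, Providence, RI, 1968.

[10] X. Liu, Q. Lü, and X. Zhang, *Finite codimensional controllability, and optimal control problems with endpoint state constraints*, arXiv:1810.01334.

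[11] N. Mandache, *On a counterexample concerning unique continuation for elliptic equations in divergence form*, Math. Phys. Anal. Geom., 1 (1998), pp. 273–292.

[12] K. Miller, *Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients*, Arch. Rational Mech. Anal., 54 (1974), pp. 105–117.

[13] OpenAI, *Nonuniqueness for bounded measurable scalar conductivities in three dimensions*, preprint, 2026, github.com/openai/math.

[14] A. Pliś, *On non-uniqueness in Cauchy problem for an elliptic second order differential equation*, Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys., 11 (1963), pp. 95–100.

[15] J.-P. Raymond and H. Zidani, *Pontryagin's principle for state-constrained control problems governed by parabolic equations with unbounded controls*, SIAM J. Control Optim., 36 (1998), pp. 1853–1879.

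[16] J.-C. Saut and B. Scheurer, *Unique continuation for some evolution equations*, J. Differential Equations, 66 (1987), pp. 118–139.
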